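\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\mini}{minimize}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp, Dimension-Free and Accelerated Convergence Rates for \emph{Primal} Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PINE-GL algorithm of \citet{MA} solves the Graphical Lasso by updating one row/column of a $p\times p$ precision matrix at a time, inexactly and at cost $O(p^2)$. Their main theorem states that it converges. We give its rate, in terms of the reciprocal $\beta$ of the smallest eigenvalue of the fitted correlation matrix. The algorithm as published converges linearly from every starting point. In random order it reduces an optimality gap $G_0$ to $\epsilon$ in an expected $O(\beta^2(1+G_0+\log(G_0/\epsilon)))$ sweeps, and the factor $\beta^2$ is necessary. We then construct a variant, still costing $O(p^2)$ per row, that halves the expected gap every $\lceil 11\beta\rceil$ sweeps from any start. Even exact row minimization, in the best order, can need $\beta/24$ sweeps to do so. The Graphical Lasso can therefore be solved in $O(\beta p^3\log(G_0/\epsilon))$ operations. The linear rate known for proximal gradient involves the square of the condition number of the solution; $\beta$ is at most that condition number, and can be smaller by a factor of order $p$.
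\end{abstract}

\noindent\textbf{keywords}\\
Graphical Lasso, sparse inverse covariance selection, inexact block coordinate descent, linear convergence, acceleration, lower bounds

\section{Introduction}

\paragraph{Problem Description}
Given a symmetric $p\times p$ matrix $S$, $p\ge2$, and $\lambda\ge0$, the Graphical Lasso \citep{BGA,FHT} estimates a sparse precision matrix by solving
\begin{equation}\label{crit}
\mini_{\T\succ0}\;\; g(\T):=-\log\det\T+\ip{S}{\T}+\lambda\sum_{ij}|\theta_{ij}|.
\end{equation}
Our only assumption is that a minimizer $\T^*$ exists; it is then unique. This holds whenever $S\succeq0$ and $\lambda>0$ \citep[Proposition 3.1]{Lu}. Write $G(\T)=g(\T)-g(\T^*)$ for the optimality gap. Let $R^*$ be the correlation matrix of the fitted covariance $W^*=(\T^*)^{-1}$, and put
\[
\beta=1/\lambda_{\min}(R^*)\ge1,\qquad L=\lambda_{\max}(R^*)\in[1,p],\qquad \kappa=\|\T^*\|_2\|W^*\|_2 .
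\]
We always have $\beta\le\|\T^*\|_2\max_iw^*_{ii}\le\kappa$, and $\kappa=\beta L$ if $S$ has constant diagonal.

\paragraph{Context and Background}
Row-by-row methods on the primal problem keep a sparse, positive definite iterate together with its inverse. Minimizing exactly over a row, as in PEX-GL \citep{MA} or P-GLASSO and DP-GLASSO \citep{MH}, means solving a lasso in $p-1$ variables. PINE-GL replaces that solve by a single pass of coordinate descent. Theorem 1 of \citet{MA} asserts that the objective decreases and the iterates converge to $\T^*$. It gives no rate, and its proof is written for a version with a proximal gradient step in place of the pass.

\paragraph{Motivation}
A sweep of PINE-GL costs $O(p^3)$, so the total cost is cubic only if the number of sweeps does not grow with $p$. One would also like to know how many sweeps are lost by solving the row problems inexactly. General coordinate descent theory does not settle these questions. The rows overlap, the penalty is not smooth, and the curvature of $-\log\det$ on a level set can be exponential in the initial gap, which may itself be of order $p$. Bounds in terms of $\kappa$ are also weak when the variables share a common factor. For example, $W^*=(I+\mathbf{1}\mathbf{1}')/2$ has $\kappa=p+1$ but $\beta=2$.

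\paragraph{Our Approach}
We compare the current iterate with a copy of $\T^*$ whose columns are rescaled by the current Schur complements. Rescaling preserves signs and zeros, so it is compatible with the $\ell_1$ penalty. An exact identity then shows that the curvature along the $p$ row directions is, in total, at most $\beta$ times the first-order gain. This needs no bound on the spectrum of the iterate.

\paragraph{Contributions}
Theorem~\ref{thm:pine} gives explicit global rates for PINE-GL, as published and in random order; the latter rate is free of $p$ and $L$. Theorem~\ref{thm:pex} gives the contraction factor of PEX-GL in random order. Theorem~\ref{thm:pan} shows that a new $O(p^2)$ row update needs no more sweeps than this exact method is guaranteed to need, up to an absolute constant. Theorem~\ref{thm:lower} shows that the dependence on $\beta$ is sharp in all three results.

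\section{Algorithmic Framework}\label{sec:frame}

\paragraph{Notations}
A prime denotes transposition, $\|x\|_M^2=x'Mx$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. We write $W=\T^{-1}$, with columns $W_i$, and
\[
h(x)=x-1-\log x,\qquad \omega(x)=x/(x+2).
\]
Optimality gives $w^*_{ii}=s_{ii}+\lambda=:d_i>0$. From now on we use the rescaled variable with entries $\sqrt{d_id_j}\,\theta_{ij}$ and again call it $\T$. This changes neither the gaps nor the steps of PINE-GL and PEX-GL. Up to a constant,
\[
g(\T)=-\log\det\T+\tr\T+\sum_{i\ne j}\phi_{ij}(\theta_{ij}),\qquad
\phi_{ij}(x)=\frac{s_{ij}x+\lambda|x|}{\sqrt{d_id_j}} .
\]
Now $W^*=R^*$ has unit diagonal, $\|\T^*\|_2=\beta$ and $\|W^*\|_2=L$.

\paragraph{Description of the Algorithm}
For an index $i$, let $\theta_i\in\mathbb{R}^{p-1}$ be row $i$ of $\T$ without its diagonal entry, and define
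\begin{gather*}
H_i=(\T_{-i,-i})^{-1},\qquad \gamma_i=\theta_{ii}-\theta_i'H_i\theta_i=1/w_{ii},\\
\phi_i(y)=\sum_{j\neq i}\phi_{ij}(y_j),\qquad q_i(y)=y'H_iy+2\phi_i(y).
\end{gather*}
Let $\T[i,y]$ be $\T$ with the off-diagonal part of row/column $i$ replaced by $y$, and $\theta_{ii}$ replaced by its optimal value $1+y'H_iy$. Its Schur complement is $1$, so $\T[i,y]\succ0$, and
\begin{equation}\label{rowdec}
g(\T[i,y])-g(\T)=q_i(y)-q_i(\theta_i)-h(\gamma_i).
\end{equation}
A \emph{row update} replaces $\T$ by some $\T[i,y]$, and a \emph{sweep} is $p$ row updates.

\begin{algorithm}[ht]
\caption{Row update of PINE-GL \citep{MA}}\label{alg:pine}
\begin{enumerate}
\item Choose a row $i$ and set $y=\theta_i$.
\item Repeat $p-1$ times: choose $j\ne i$ and minimize $q_i(y)$ over $y_j$ by soft-thresholding.
\item Set $\T\leftarrow\T[i,y]$.
\end{enumerate}
\end{algorithm}

In \emph{cyclic order}, which is the published algorithm, a sweep visits each row once and Step 2 visits each coordinate once. In \emph{random order}, all indices are drawn uniformly and independently.

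\subsection{Important Properties of the Updates}

\subsubsection{Decomposition of the gap}
The optimality condition $w^*_{ij}\in\partial\phi_{ij}(\theta^*_{ij})$ and positive homogeneity give
\begin{equation}\label{kkt}
\phi_{ij}(x)\ge w^*_{ij}x\quad\text{for all }x,\qquad\text{with equality at }x=a\theta^*_{ij}\text{ for all }a\ge0 .
\end{equation}
If $\xi_1,\dots,\xi_p$ are the eigenvalues of $W^*\T$, it follows that
\begin{equation}\label{gap}
G=B+P,\qquad B=\sum_kh(\xi_k)\ge0,\qquad P=\sum_{i\ne j}\{\phi_{ij}(\theta_{ij})-w^*_{ij}\theta_{ij}\}\ge0 .
\end{equation}
We will use the elementary bounds
\begin{gather}
\frac{(x-1)^2}{2\max(x,1)}\le h(x)\le\frac{(x-1)^2}{x},\qquad (\sqrt x-1)^2\le h(x),\qquad x\le2h(x)+2,\label{h1}\\
h(x)\le1\ \Longrightarrow\ 1/7\le x\le4\ \text{ and }\ |\log x|\le2\sqrt{h(x)} .\label{h2}
\end{gather}
The last holds because $h(e^s)/s^2$ increases in $s$ and exceeds $1/4$ at $s=-2$. In particular the gap controls the iterate:
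\begin{equation}\label{err}
\|\T-\T^*\|_F^2\le\beta^2\sum_k(\xi_k-1)^2\le4\beta^2G(G+1).
\end{equation}

\subsubsection{Tracking the inverse and its factor}\label{sec:track}
Let $H_i^0$ be $H_i$ padded with a zero row/column $i$. Block inversion gives
\begin{equation}\label{inv}
W=H_i^0+\gamma_iW_iW_i',\qquad H_i\theta_i=-\gamma_iW_{-i,i}.
\end{equation}
So the inverse of $\T[i,y]$ is $H_i^0+ww'$, where $w_i=1$ and $w_{-i}=-H_iy$. A square factor $W=YY'$ can be tracked too. Put $\nu=Y'e_i/\|Y'e_i\|$ and $C=Y(I-\nu\nu')$. Then $CC'=H_i^0$ and $C\nu=0$, so $C+w\nu'$ is a factor of the new inverse. All these updates cost $O(p^2)$.

\section{Convergence analysis}

The following lemma is the source of all our dimension-free bounds. Define
\[
\ell_i(y)=\ip{H_i\theta_i}{y-\theta_i}+\phi_i(y)-\phi_i(\theta_i).
\]
Since $\phi_i$ is convex, for $0\le t\le1$ we have
\begin{equation}\label{model}
q_i(\theta_i+t(y-\theta_i))-q_i(\theta_i)\le2t\,\ell_i(y)+t^2\|y-\theta_i\|_{H_i}^2 .
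\end{equation}

\begin{lemma}\label{lem:key}
Let $\T\succ0$ and $A=\diag(a_1,\dots,a_p)\succ0$. Put $\Delta=\T^*A-\T$, with rows $\Delta_i\in\mathbb{R}^p$, and let $u_i=(a_j\theta^*_{ij})_{j\ne i}$ and $J=\tr(W^*\Delta W\Delta')\ge0$. Then
\begin{align}
&\sum_i\ell_i(u_i)=-J-P-\sum_i(\gamma_i-a_i)\ip{W_i}{\Delta_i},\label{k1}\\
&\sum_i\Big\{\|u_i-\theta_i\|_{H_i}^2+\gamma_i\ip{W_i}{\Delta_i}^2\Big\}=\tr(\Delta W\Delta')\le\beta J,\label{k2}\\
&J\ge B-2\sum_ih(a_i).\label{k3}
\end{align}
\end{lemma}

For $a_i=\gamma_i$ the last sum in (\ref{k1}) vanishes, and the loss in (\ref{k3}) is paid for by the term $h(\gamma_i)$ in (\ref{rowdec}). We can now state the quantitative form of the theorem of \citet{MA}.

\begin{theorem}[Rate of Convergence of PINE-GL]\label{thm:pine}
Start PINE-GL from any $\T_0\succ0$, and let $G_k$ be the gap after $k$ sweeps.
\begin{enumerate}
\item[(a)] In cyclic order, $\;G_{k+1}\le G_k-\dfrac{\omega(G_k)}{20\beta^2p^4}$ for all $k$.
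\item[(b)] In cyclic order, $\;G_{k+1}\le\Big(1-\dfrac{c}{\beta^2L^4\log^2p}\Big)G_k$ whenever $G_k\le1$, for an absolute constant $c>0$.
\item[(c)] In random order, a row update takes the gap from $G$ to a value $G^+\le G$ with
\[
\E G^+\le G-\frac{\omega(G)}{30\beta^2p}.
\]
\item[(d)] Let $0<\epsilon\le G_0$ and $N_\epsilon=G_0+2+2\log(G_0/\epsilon)$. The number of sweeps needed to reach gap $\epsilon$ is at most $20\beta^2p^4N_\epsilon$ in cyclic order, and its expectation is at most $30\beta^2N_\epsilon$ in random order. The iterates converge to $\T^*$, almost surely in the random case.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:key} for Lemma~\ref{lem:key} and Appendix~\ref{app:pine} for the theorem.
\end{proof}

\section{Some faster variants of PINE-GL}

PEX-GL takes $y$ to be the exact minimizer of $q_i$. This improves $\beta^2$ to $\beta$, and makes the contraction uniform over the whole cone.

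\begin{theorem}[Contraction of PEX-GL]\label{thm:pex}
From any $\T\succ0$, exact minimization over a uniformly random row/column gives
\[
\E G^+\le\Big(1-\frac1{p\max(\beta,2)}\Big)G .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

An exact row update may cost far more than $O(p^2)$. The next variant achieves the same order of sweeps without that cost.

\subsection{Primal Anchored Minimization for Graphical Lasso (PAN-GL)}
The proof of Theorem~\ref{thm:pex} uses only a short step from $\theta_i$ toward the rescaled row $u_i$ of the solution. As $u_i$ is unknown, we keep for each row an \emph{anchor} $z_i\in\mathbb{R}^{p-1}$ that estimates $\theta_i^*$. The anchors are stored separately and need not form a symmetric matrix. Algorithm~\ref{alg:pan} describes one epoch.

\begin{algorithm}[ht]
\caption{One epoch of PAN-GL}\label{alg:pan}
Inputs: $\T\succ0$ and $b\ge1$. Put $t=1/(4b)$.

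Form $Z$ by replacing each eigenvalue $x$ of $\T$ with $\min(x,b)$. Let $z_i$ be row $i$ of $Z$ without its diagonal entry. Repeat Steps 1--4 for $\lceil11b\rceil$ sweeps.
\begin{enumerate}
\item Put $a_j=\min(\gamma_j,1)$ for all $j$. Draw $i$ uniformly and put $A_i=\diag(a_j:j\ne i)$. With $C$ as in Section~\ref{sec:track}, let $c_1,\dots,c_p$ be the columns of $A_iC_{-i,\cdot}$, and let $\tau=\sum_k\|c_k\|^2$.
\item Put $z^0=z_i$. For $s=0,\dots,p-1$, draw $k$ with probability $\|c_k\|^2/\tau$ and set
\begin{align*}
\hat r^s&=\tau\,\|c_k\|^{-2}\,c_kc_k'(z^s-A_i^{-1}\theta_i),\\
z^{s+1}&=\argmin_z\ \big\{2\ip{\hat r^s}{z}+(2/t)\,\ell_i(A_iz)+3p\|z-z^s\|^2\big\}.
\end{align*}
\item Set $z_i\leftarrow z^p$, $\;\bar z=p^{-1}\sum_{s=1}^pz^s$ and $\hat y=(1-t)\theta_i+tA_i\bar z$.
\item Take any $y$ with $q_i(y)\le\min\{q_i(\theta_i),q_i(\hat y)\}$. Set $\T\leftarrow\T[i,y]$ and update $W$ and $Y$.
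\end{enumerate}
\end{algorithm}

The minimization in Step 2 is a coordinatewise soft-thresholding and costs $O(p)$. For Step 4 we may run one cyclic pass of coordinate descent from the better of $\theta_i$ and $\hat y$, in which case PAN-GL is PINE-GL with a different starting point for the inner pass. Alternatively we may minimize $q_i$ on the segment from $\theta_i$ to $\hat y$. With either choice a row update costs $O(p^2)$.

\begin{theorem}[Accelerated Convergence of PAN-GL]\label{thm:pan}
For every $b\ge1$, the iterates of PAN-GL are positive definite and the objective never increases. If $b\ge\beta$, an epoch started from any $\T\succ0$ ends at a matrix $\T^+$ with
\[
\E\,G(\T^+)\le\tfrac12\,G(\T).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pan}.
\end{proof}

\begin{remark}
Coordinate passes produce exact zeros, in PINE-GL and in PAN-GL. Suppose $w^*_{ij}$ is at distance at least $\eta\in(0,1]$ from both ends of the interval $\partial\phi_{ij}(0)$, and $G<\eta^2/100$. After a coordinate step on entry $(i,j)$ we have $w_{ij}\in\partial\phi_{ij}(\theta_{ij})$. By (\ref{h1}) and (\ref{h2}), $|w_{ij}-w^*_{ij}|\le\max_k|\xi_k^{-1}-1|\le10\sqrt G<\eta$. Hence $\theta_{ij}=0$.
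\end{remark}

\section{Computational Complexity}

We count classical matrix arithmetic and, as usual, charge $O(p^3)$ for an eigendecomposition. PAN-GL needs one per epoch. The default start, which is $\T_0=I$ after rescaling, has $G_0=\log\det\T^*\le p\log\beta$.

\emph{Cost of PINE-GL.} In random order the expected cost of reaching gap $\epsilon$ is $O(\beta^2p^3N_\epsilon)$. From a warm start with $G_0\le1$, the cyclic order costs $O(\beta^2L^4p^3\log^2p\,\log(2/\epsilon))$.

\emph{Cost of PAN-GL.} The value of $\beta$ need not be known. Given an integer $m$, run $m$ epochs with each of $b=1,2,4,\dots$ in turn. The first $b\ge\beta$ is finished within $44\beta m$ sweeps. By Theorem~\ref{thm:pan}, the expected gap is at most $2^{-m}G_0$ from then on. An expected gap $\epsilon\le G_0/2$ therefore costs
\begin{equation}\label{total}
O\big(\beta\,p^3\log(G_0/\epsilon)\big)
\end{equation}
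operations and $O(p^2)$ memory. By Markov's inequality, replacing $\epsilon$ with $\epsilon\delta$ gives gap $\epsilon$ with probability at least $1-\delta$.

\emph{Lower bounds.} The dependence on $\beta$ cannot be improved for these methods.

\begin{theorem}[Sharpness]\label{thm:lower}
For all $p\ge2$ and $\beta\ge2$ there is a problem with this value of $\beta$, with $S\succ0$, $\lambda>0$ and $L<2$, and for each $G_0>0$ a starting point with gap $G_0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $p=3$, PINE-GL with any choice of indices needs at least $\beta^2/2592$ sweeps to lower the gap by $\frac12\min(G_0,1)$.
\item[(b)] Any sequence of row updates satisfying
\begin{equation}\label{suff}
q_i(\theta_i)-q_i(y)\ge\|y-\theta_i\|^2_{H_i}
\end{equation}
needs at least $\beta/24$ sweeps to halve the gap.
\item[(c)] As $G_0\to\infty$, no row update from the starting point lowers the gap by more than $(1+o(1))G_0/(\beta p)$.
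\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By (a), the progress of order $\omega(G)/\beta^2$ per sweep in Theorem~\ref{thm:pine} is attained at both small and large gaps. By (c), the constant in Theorem~\ref{thm:pex} is the best possible when $\beta\ge2$. Strong convexity gives (\ref{suff}) whenever $y$ minimizes $q_i$ over a convex set containing $\theta_i$. So (b) covers PEX-GL with any rule for choosing rows, and also PAN-GL with the line search. Within this class, the number of sweeps PAN-GL takes per halving is optimal up to an absolute constant.

\section{Related work}

Apart from \citet{MA}, the closest work is on other block methods for (\ref{crit}). \citet{YTT} prove a linear rate for a block coordinate gradient method under a local error bound, and a bound of $O(p^3/\epsilon)$ iterations. \citet{Lauga} proves convergence for a framework that covers a version of P-GLASSO and non-convex penalties. \citet{GISTA} point out that no rates were available for the methods of \citet{MA} and \citet{MH}, and we know of no explicit rate for PINE-GL published since.

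Among full-matrix methods, that of \citet{Lu} takes $O(1/\sqrt\epsilon)$ iterations. G-ISTA \citep{GISTA} has the contraction bound $1-2/(1+\bar\kappa^2)$ per $O(p^3)$ iteration, where $\bar\kappa\ge\kappa$ is the ratio of upper and lower spectral bounds valid along the whole trajectory. The bound (\ref{total}) has $\beta$ in place of $\bar\kappa^2$. Even the usual square-root acceleration of their rate would leave a factor $\kappa$, which is $\beta L$ for standardized data. Proximal Newton methods \citep{QUIC,TKC} converge quadratically near $\T^*$, but each outer step is a lasso with order $p^2$ variables. We know of no earlier bound of the form (\ref{total}).

When $\lambda=0$, PEX-GL describes the covariance of a Gibbs sampler with target $N(0,S^{-1})$, and $G$ is twice a relative entropy. In that case Theorem~\ref{thm:pex} is a Gaussian instance of the entropy contraction of \citet{ALZ}, which suggested the rate $1/(\beta p)$. Their argument uses triangular transport maps, which do not respect the zeros of $\T^*$. Lemma~\ref{lem:key} takes their place in the presence of the penalty.

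Several of our tools are standard. Lemma~\ref{lem:rcd} is the potential argument for randomized coordinate descent of \citet{Nes} and \citet{LX}. That theory, with \citet{RT}, already suggests the order $\beta^2$ close to the optimum. The dyadic splitting behind Theorem~\ref{thm:pine}(b) is the Rademacher--Menshov device; see \citet{SH} for logarithmic factors in cyclic methods. PAN-GL combines the two-sequence form of acceleration \citep{Tseng} with variance-reduced gradients \citep{JZ}, as does Katyusha \citep{AZ}. Lemma~\ref{lem:clip} follows the usual proof of Klein's inequality.

\section{Conclusion and Remarks}

A single inner pass has a definite price: in the worst case it needs order $\beta^2$ sweeps where exact row minimization needs order $\beta$. Anchoring removes this loss at the same $O(p^2)$ cost per row, and in random order neither rate depends on the dimension or on the top of the spectrum.

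\paragraph{Extensions to other regularizers}
The upper bounds use only that the $\phi_{ij}=\phi_{ji}$ are convex and positively homogeneous. They therefore hold for weighted $\ell_1$ penalties, including an unpenalized diagonal, whenever a minimizer exists.

\paragraph{What remains open}
We do not claim that the factors $p^4$ and $L^4\log^2p$ for the cyclic order are sharp. The lower bounds concern the stated classes of methods and starting points, not all algorithms for (\ref{crit}). We have not tested PAN-GL numerically.

\appendix
\section{APPENDIX: Proofs and Technical Details}

Throughout, $\bar h=\sum_ih(\gamma_i)$.

\subsection{Lemma \ref{lem:key} and Theorem \ref{thm:pex}: Proofs}\label{app:key}

\textbf{Proof of Lemma \ref{lem:key}.}
Let $P_i$ be the contribution of row $i$ to $P$. By (\ref{kkt}) and (\ref{inv}),
\[
\ell_i(u_i)=\ip{W^*_{-i,i}-\gamma_iW_{-i,i}}{u_i-\theta_i}-P_i=\ip{W_i^*-\gamma_iW_i}{\Delta_i}-P_i .
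\]
The second equality holds because entry $i$ of $W^*_i-\gamma_iW_i$ is zero. Also $W^*\Delta W=AW-W^*$, so
\[
\sum_i\ip{W^*_i-a_iW_i}{\Delta_i}=\tr\{(W^*-AW)\Delta'\}=-J .
\]
This proves (\ref{k1}). The equality in (\ref{k2}) follows from $W=H_i^0+\gamma_iW_iW_i'$ applied to each $\Delta_i$, and the inequality from $W^*\succeq I/\beta$. Finally, expanding $J$ gives
\[
J=\tr(AWA\T^*)-2\tr A+\tr(W^*\T).
\]
The matrix $AWA\T^*$ has positive eigenvalues, so its trace is at least
\[
p+\log\det(AWA\T^*)=p+2\sum_i\log a_i-\log\det(W^*\T).
\]
Since $B=\tr(W^*\T)-\log\det(W^*\T)-p$, this is (\ref{k3}). \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:pex}.}
Take $a_i=\gamma_i$ and $t=1/\max(\beta,2)$. The exact minimizer of $q_i$ does at least as well as $\theta_i+t(u_i-\theta_i)$. By (\ref{rowdec}), (\ref{model}) and Lemma~\ref{lem:key},
\[
p(G-\E G^+)\ge\bar h+2t(J+P)-t^2\beta J\ge\bar h+t(J+P)\ge tG+(1-2t)\bar h\ge tG .
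\]
This is the claim. \qed

\subsection{Theorem \ref{thm:pine}: Set up and Proof}\label{app:pine}

A row update of PINE-GL is the composition of $p$ \emph{elementary steps}. The first replaces $\T$ by $\T[i,\theta_i]$, which minimizes $g$ over $\theta_{ii}$. Each of the others passes to $\T[i,y]$ for the next inner iterate $y$, which minimizes $g$ jointly over $\theta_{ii}$ and $\theta_{ij}=\theta_{ji}$. We need three lemmas.

\begin{lemma}\label{lem:res}
Suppose $v_{ii}=1$ and $v_{ij}\in\partial\phi_{ij}(\theta_{ij})$ for $i\ne j$. Then $\omega(G)\le\beta^2\|V-W\|_F^2$.
\end{lemma}
\begin{proof}
By convexity and (\ref{kkt}), $\ip{V-W^*}{\T-\T^*}\ge P$. Also
\[
\ip{W^*-W}{\T-\T^*}=\sum_k(\xi_k-1)^2/\xi_k=:J_1\ge B .
\]
Put $K=J_1+P\ge G$. Each $\xi_k\le J_1+2$, so the first inequality of (\ref{err}) gives $\|\T-\T^*\|_F^2\le\beta^2K(K+2)$. By Cauchy--Schwarz, $K^2\le\|V-W\|_F^2\,\beta^2K(K+2)$. The claim follows since $\omega$ is increasing.
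\end{proof}

\begin{lemma}\label{lem:gram}
Let $\T=XX'$ with $X$ square and with rows $x_j$. Let $\nu$ be the unit vector orthogonal to all $x_j$, $j\ne i$, with $\ip{\nu}{x_i}>0$. Replacing $x_i$ by $x_i(y)=X_{-i,\cdot}'H_iy+\nu$ gives a factor of $\T[i,y]$, and
\[
\|x_i(y)-x_i(\tilde y)\|^2=\|y-\tilde y\|_{H_i}^2,\qquad
\|x_i(y)-x_i\|^2\le\|y-\theta_i\|_{H_i}^2+h(\gamma_i).
\]
\end{lemma}
\begin{proof}
We have $X_{-i,\cdot}\,x_i(y)=y$ and $\|x_i(y)\|^2=y'H_iy+1$. Projecting $x_i$ on the span of the other rows gives $x_i=X_{-i,\cdot}'H_i\theta_i+\sqrt{\gamma_i}\,\nu$. Now use Pythagoras' theorem and $(\sqrt{\gamma_i}-1)^2\le h(\gamma_i)$.
\end{proof}

\begin{lemma}\label{lem:rcd}
Let $y$ be the result of Step 2 of Algorithm~\ref{alg:pine} in random order, and let $\Lambda_i$ be the diagonal part of $H_i$. For every fixed $u$,
\[
\E q_i(y)-q_i(\theta_i)\le\tfrac12\big\{q_i(u)-q_i(\theta_i)+\|u-\theta_i\|^2_{\Lambda_i}\big\}.
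\]
\end{lemma}
\begin{proof}
Drop the index $i$. At an inner iterate $x$, the separable function
\[
\tilde q(z)=q(x)+\sum_j\{q(x+(z_j-x_j)e_j)-q(x)\}=q(z)-\|z-x\|_H^2+\|z-x\|_\Lambda^2
\]
is minimized by the vector $T$ of coordinatewise minimizers. By strong convexity,
\[
\tilde q(T)+\|T-u\|_\Lambda^2\le\tilde q(u)\le q(u)+\|x-u\|_\Lambda^2 .
\]
Put $\Psi(x)=q(x)+\|x-u\|_\Lambda^2$. The next inner iterate $x^+$ then satisfies
\[
\E\Psi(x^+)-\Psi(x)=\frac{\tilde q(T)+\|T-u\|_\Lambda^2-\Psi(x)}{p-1}\le\frac{q(u)-q(x)}{p-1}.
\]
Sum over the $p-1$ steps and use $q(x)\ge q(y)$. This gives $\E q(y)\le\Psi(\theta)+q(u)-\E q(y)$, as required.
\end{proof}

\noindent
\textbf{Proof of Theorem \ref{thm:pine}, part (a).}
Let $\T^0,\dots,\T^N$, $N=p^2$, be the elementary iterates of one sweep, with inverses $W^n$. Put $D_n=g(\T^{n-1})-g(\T^n)$ and $D=\sum_nD_n=G_k-G_{k+1}$.

Let $n(i,j)$ be the last step of the sweep that minimizes over entry $(i,j)$, and put $v_{ij}=w^{n(i,j)}_{ij}$. Optimality at that step gives $v_{ii}=1$ and $v_{ij}\in\partial\phi_{ij}(\theta^N_{ij})$, since the entry does not change afterwards. Lemma~\ref{lem:res} and $\omega'\le1/2$ give
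\begin{equation}\label{lag}
\omega(G_k)\le D/2+\beta^2\|V-W^N\|_F^2 .
\end{equation}

If $D>1/(16p^2)$, part (a) holds because $\omega<1$. So assume $D\le1/(16p^2)$. The directional derivative of $g$ at $\T^n$ toward $\T^{n-1}$ is nonnegative, and $g+\log\det$ is convex. Hence
\[
D_n\ge\tr(W^n\T^{n-1})-\log\det(W^n\T^{n-1})-p .
\]
By (\ref{h2}), each eigenvalue $x$ of $W^n\T^{n-1}$ has $|\log x|\le2\sqrt{D_n}$. Put $r=2p\sqrt D\le1/2$. Since $\sum_n2\sqrt{D_n}\le r$, we get $e^{-r}W^N\preceq W^n\preceq e^rW^N$ for all $n$. Taking $n=n(i,i)$ shows $w^N_{ii}\le e^r$, and so
\[
|v_{ij}-w^N_{ij}|\le(e^r-1)\sqrt{w^N_{ii}w^N_{jj}}\le e^r(e^r-1)\le2.15\,r .
\]
Thus $\|V-W^N\|_F^2\le19p^4D$, and (\ref{lag}) gives $\omega(G_k)\le20\beta^2p^4D$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:pine}, part (b).}
By (\ref{gap}) and (\ref{h2}), every elementary iterate satisfies $\T^*/7\preceq\T^n\preceq4\T^*$. We first show that
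\begin{equation}\label{hdiag}
H_i\preceq112L\,\Lambda_i .
\end{equation}
At the optimum, $H_i^*=W^*_{-i,-i}-ww'$ with $w=W^*_{-i,i}$, and $\|w\|^2\le(W^*W^*)_{ii}\le L$. So the set $Q=\{j:w_j^2>1/2\}$ has at most $2L$ elements, and $(H_i^*)_{jj}\ge1/2$ for $j\notin Q$. Splitting a vector $z$ over $Q$ and its complement,
\[
z'H_i^*z\le2|Q|\sum_{j\in Q}(H_i^*)_{jj}z_j^2+2L\sum_{j\notin Q}z_j^2\le4L\sum_j(H_i^*)_{jj}z_j^2 .
\]
Since $H_i^*/4\preceq H_i\preceq7H_i^*$, this gives (\ref{hdiag}).

Follow the sweep with the factors $\T^n=X^n(X^n)'$ of Lemma~\ref{lem:gram}. For an interval $I$ of consecutive steps, let $X_I$ and $W_I$ be the net changes in $X^n$ and $W^n$ over $I$, and put $D_I=\sum_{n\in I}D_n$. The first step in row $i$ has $D_n=h(\gamma_i)$. A step that changes $y_j$ by $\delta$ has $D_n\ge(H_i)_{jj}\delta^2$. Each row is visited once, and each coordinate once within its row. So Lemma~\ref{lem:gram} and (\ref{hdiag}) give $\|X_I\|_F^2\le112L\,D_I$. As $\|(X^n)^{-1}\|_2^2=\|W^n\|_2\le7L$,
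\[
\|W_I\|_F^2\le4(7L)^3\|X_I\|_F^2\le C_1L^4D_I
\]
for an absolute constant $C_1$.

Number the steps backwards from the end of the sweep, and put $m=\lceil\log_2N\rceil$. Let $\mathcal I$ consist of the intervals $(s2^l,(s+1)2^l]$, $0\le l<m$, contained in the sweep. The steps after $n(i,j)$ form a disjoint union of at most $m$ members of $\mathcal I$. Hence $(v_{ij}-w^N_{ij})^2\le m\sum_{I\in\mathcal I}(W_I)_{ij}^2$. Each step lies in at most $m$ members of $\mathcal I$, so
\[
\|V-W^N\|_F^2\le m\sum_{I\in\mathcal I}\|W_I\|_F^2\le C_1m^2L^4D .
\]
Part (b) follows from (\ref{lag}) and $\omega(G_k)\ge G_k/3$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:pine}, part (c).}
By (\ref{rowdec}), updating row $i$ lowers $g$ by at least $h(\gamma_i)$. This proves the claim if $\bar h\ge1$. Otherwise (\ref{h2}) gives $w_{jj}\le7$ for all $j$, so $\Lambda_i\preceq7I$ by (\ref{inv}). Apply Lemma~\ref{lem:key} with $a_i=\gamma_i$. By (\ref{h1}), $\|\T\|_2\le\beta\max_k\xi_k\le2\beta(G+2)$. Therefore
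\[
\sum_i\|u_i-\theta_i\|_{\Lambda_i}^2\le7\|\Delta\|_F^2\le7\|\T\|_2\tr(\Delta W\Delta')\le14\beta^2(G+2)J .
\]
Use Lemma~\ref{lem:rcd} with $u=\theta_i+t(u_i-\theta_i)$ and $t=1/\{15\beta^2(G+2)\}$. With (\ref{rowdec}) and (\ref{model}), it gives
\begin{align*}
p(G-\E G^+)&\ge\bar h+\tfrac12\big[2t(J+P)-t^2\{\beta+14\beta^2(G+2)\}J\big]\\
&\ge\bar h+\tfrac t2(J+P)\ \ge\ \tfrac t2G+(1-t)\bar h\ \ge\ \frac{\omega(G)}{30\beta^2}.
\end{align*}

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:pine}, part (d).}
The function $U(x)=\int_0^xds/\omega(\max(s,\epsilon))$ is nonnegative and concave, and $U(G_0)=N_\epsilon$. While $G>\epsilon$, concavity gives $U(G^+)\le U(G)-(G-G^+)/\omega(G)$. So $U$ falls by at least $1/(20\beta^2p^4)$ per cyclic sweep, and by at least $1/(30\beta^2p)$ in conditional expectation per random row update. Summing until the gap first reaches $\epsilon$ gives both bounds. The gap is monotone and $\epsilon$ is arbitrary, so the gap tends to zero, and (\ref{err}) gives convergence of the iterates. \qed

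\subsection{Theorem \ref{thm:pan}: Set up and Proof}\label{app:pan}

The bound (\ref{err}) is quadratic in a large gap. Truncating the spectrum makes it linear.

\begin{lemma}\label{lem:clip}
If $b\ge\beta$, the matrix $Z$ in Algorithm~\ref{alg:pan} satisfies $\|Z-\T^*\|_F^2\le2b^2G(\T)$.
\end{lemma}
\begin{proof}
Let $x_k$ and $x_l^*$ be the eigenvalues of $\T$ and $\T^*$. Let $\pi_{kl}$ be the squared inner products of the corresponding orthonormal eigenvectors. The matrix $(\pi_{kl})$ is doubly stochastic, so
\[
B=\sum_{kl}\pi_{kl}\,h(x_k/x_l^*),\qquad\|Z-\T^*\|_F^2=\sum_{kl}\pi_{kl}\{\min(x_k,b)-x_l^*\}^2 .
\]
The function $x\mapsto h(x/x_l^*)$ has minimum $0$ at $x_l^*\le b$. Its second derivative is at least $1/b^2$ on $(0,b]$, and it increases beyond $b$. It is therefore at least $\{\min(x,b)-x_l^*\}^2/(2b^2)$.
\end{proof}

\begin{lemma}\label{lem:inner}
Fix the current state and the row $i$, and put $u_i=A_i\theta_i^*$. Steps 2 and 3 of Algorithm~\ref{alg:pan} satisfy
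\[
\E\big[q_i(\hat y)-q_i(\theta_i)+3t^2\big(\|z^p-\theta_i^*\|^2-\|z^0-\theta_i^*\|^2\big)\big]\le2t\,\ell_i(u_i)+2t^2\|u_i-\theta_i\|^2_{H_i}.
\]
\end{lemma}
\begin{proof}
Let $M=\sum_kc_kc_k'=A_iH_iA_i$. Since $(H_i)_{jj}\le1/\gamma_j$ and $a_j^2\le\gamma_j$, we have $\|M\|_2\le\tr M=\tau\le p$. Write
\[
o=A_i^{-1}\theta_i,\qquad z^*=\theta_i^*,\qquad \sigma^2=\|z^*-o\|_M^2=\|u_i-\theta_i\|_{H_i}^2,
\]
and consider the convex function $\psi(z)=\|z-o\|_M^2+(2/t)\,\ell_i(A_iz)$. By (\ref{model}), $q_i(\hat y)-q_i(\theta_i)\le t^2\psi(\bar z)$.

Put $r^s=M(z^s-o)$. Conditionally on the first $s$ inner steps, $\E\hat r^s=r^s$ and
\begin{equation}\label{var}
\E\|\hat r^s-r^s\|^2\le\E\|\hat r^s\|^2=\tau\|z^s-o\|_M^2\le2p\big(\|z^s-z^*\|_M^2+\sigma^2\big).
\end{equation}
Let $d=z^{s+1}-z^s$ and $\rho_s=\|z^s-z^*\|^2$. Strong convexity of the problem in Step 2 gives
\[
2\ip{\hat r^s}{z^{s+1}-z^*}+(2/t)\{\ell_i(A_iz^{s+1})-\ell_i(A_iz^*)\}\le3p\,(\rho_s-\rho_{s+1}-\|d\|^2).
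\]
Expanding the quadratic part of $\psi$ about $z^s$ gives
\[
\|z^{s+1}-o\|_M^2-\|z^*-o\|_M^2=2\ip{r^s}{z^{s+1}-z^*}+\|d\|_M^2-\|z^s-z^*\|_M^2 .
\]
Combine the two, using $\|d\|_M^2\le p\|d\|^2$ and $2\ip{r^s-\hat r^s}{d}-2p\|d\|^2\le\|r^s-\hat r^s\|^2/(2p)$:
\begin{align*}
\psi(z^{s+1})-\psi(z^*)\le{}&3p(\rho_s-\rho_{s+1})+2\ip{r^s-\hat r^s}{z^s-z^*}\\
&+\frac{\|r^s-\hat r^s\|^2}{2p}-\|z^s-z^*\|_M^2 .
\end{align*}
The inner product has mean zero. By (\ref{var}), the second line has mean at most $\sigma^2$. Averaging over $s$ and using convexity,
\[
\E\psi(\bar z)+3\,\E(\rho_p-\rho_0)\le\psi(z^*)+\sigma^2=(2/t)\,\ell_i(u_i)+2\sigma^2 .
\]
Multiply by $t^2$.
\end{proof}

\noindent
\textbf{Proof of Theorem \ref{thm:pan}.}
Every $\T[i,y]$ is positive definite, and monotonicity follows from Step 4 and (\ref{rowdec}). Now let $b\ge\beta$, and define the potential
\[
\Phi=G+3t^2\sum_i\|z_i-\theta_i^*\|^2 .
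\]
The numbers $a_j=\min(\gamma_j,1)$ are fixed before the row is drawn, so Lemma~\ref{lem:key} applies with one matrix $A$ for all rows. Condition on the current state. By (\ref{rowdec}), Lemma~\ref{lem:inner} and (\ref{k1}),
\[
p(\E\Phi^+-\Phi)\le-\bar h-2t(J+P)-2t\sum_i(\gamma_i-a_i)\ip{W_i}{\Delta_i}+2t^2\sum_i\|u_i-\theta_i\|_{H_i}^2 .
\]
By (\ref{h1}), $(\gamma_i-a_i)^2/\gamma_i\le2h(\gamma_i)$. Hence
\[
2t\,\big|(\gamma_i-a_i)\ip{W_i}{\Delta_i}\big|\le\tfrac12h(\gamma_i)+4t^2\gamma_i\ip{W_i}{\Delta_i}^2 .
\]
Now use (\ref{k2}) with $4t\beta\le1$, and then (\ref{k3}) with $h(a_i)\le h(\gamma_i)$ and $t\le1/4$:
\[
p(\E\Phi^+-\Phi)\le-\tfrac12\bar h-2t(J+P)+4t^2\beta J\le-\tfrac12\bar h-t(J+P)\le-tG .
\]
By Lemma~\ref{lem:clip}, the epoch starts with $\Phi\le(1+6t^2b^2)G(\T)=\frac{11}8G(\T)$. It consists of $n=\lceil11b\rceil p$ updates, during which $\Phi\ge0$ and $G\ge G(\T^+)$. Summing over these updates gives
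\[
\frac{tn}{p}\,\E G(\T^+)\le\frac{11}8\,G(\T).
\]
Since $tn/p\ge11/4$, the theorem follows. \qed

\subsection{Theorem \ref{thm:lower}: Set up and Proof}\label{app:lower}

Let $v=\mathbf{1}/\sqrt p$ and $L=(p-1/\beta)/(p-1)\in(1,2)$. Define
\[
W^*=\beta^{-1}vv'+L(I-vv'),\qquad\lambda=\frac1{2\beta p},\qquad S=W^*-\lambda\mathbf{1}\mathbf{1}'\succ0 .
\]
Then $W^*$ has unit diagonal, and all entries of $\T^*=(W^*)^{-1}$ are positive. So $\T^*$ satisfies the optimality conditions of (\ref{crit}). Choose $\zeta_0>1$ with $h(\zeta_0)=G_0$, and start from
\[
\T_0=\T^*+\beta(\zeta_0-1)vv' .
\]
Its entries are positive, so $P=0$ there and its gap is $G_0$. Put $\zeta(\T)=v'\T v/\beta$, and let the columns of $O$ be an orthonormal basis of $v^\perp$. Fischer's inequality $\det\T\le(v'\T v)\det(O'\T O)$ gives
\begin{equation}\label{fischer}
G(\T)\ge h(\zeta(\T))+\sum_{k=1}^{p-1}h\big(L\,\lambda_k(O'\T O)\big).
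\end{equation}

\noindent
\textbf{Proof of Theorem \ref{thm:lower}, part (a).}
Here $L\ge5/4$. Put $m=\min(G_0,1)$, and join consecutive elementary iterates by straight segments. The function $g$ is convex and each segment ends at its minimum over that segment, so $g$ does not increase along this path. Stop the path when $h(\zeta)$ first equals $G_0-m/2$. By (\ref{fischer}), this happens no later than the time at which the gap has fallen by $m/2$. Suppose it happens on the $n$th segment.

On the stopped path, the sum in (\ref{fischer}) is at most $1/2<h(5/2)$, so $O'\T O\preceq2I$. For $z\in\mathbb{R}^3$ with at most two nonzero entries, $(v'z)^2\le\frac23\|z\|^2$, and hence
\[
z'Wz\ge z'O(O'\T O)^{-1}O'z\ge\tfrac12\|O'z\|^2\ge\tfrac16\|z\|^2 .
\]
The increment $F$ along each segment, including the truncated last one, is supported on a $2\times2$ principal block. The second derivative of $-\log\det$ in that direction is thus $\tr(WFWF)\ge\|F\|_F^2/36$. As $g$ does not increase on the segment, strong convexity shows that it falls by at least $\|F\|_F^2/72$. The total fall is at most $m/2$, so $\sum\|F\|_F^2\le36m$. At the stopping point, therefore, $\|\T-\T_0\|_F\le6\sqrt{nm}$.

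By (\ref{h1}), $h'(\zeta_0)=1-1/\zeta_0\le\min(1,\sqrt{2G_0})\le\sqrt{2m}$. Convexity of $h$ gives
\[
m/2=h(\zeta_0)-h(\zeta)\le h'(\zeta_0)(\zeta_0-\zeta)\le\sqrt{2m}\cdot6\sqrt{nm}/\beta .
\]
So $n\ge\beta^2/288$, and a sweep has nine elementary steps.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}, part (b).}
Follow the updates with the factors of Lemma~\ref{lem:gram}. By (\ref{rowdec}) and (\ref{suff}), an update that lowers $g$ by $D$ moves one row of $X$ by at most $\sqrt D$. It therefore changes $\sqrt\zeta=\|X'v\|/\sqrt\beta$ by at most $\sqrt{D/(\beta p)}$. By Cauchy--Schwarz, $n$ updates change $\sqrt\zeta$ by at most $\sqrt{nG_0/(\beta p)}$.

The function $s\mapsto\sqrt{h(\max(s,1)^2)}$ is $\sqrt2$-Lipschitz, since for $s>1$ its derivative $(s-1/s)/\sqrt{h(s^2)}$ is at most $\sqrt2$ by (\ref{h1}). With (\ref{fischer}), the gap after $n$ updates satisfies
\[
\sqrt G\ge\sqrt{G_0}\,\Big(1-\sqrt{2n/(\beta p)}\Big).
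\]
So $G\le G_0/2$ requires $n\ge\frac12(1-2^{-1/2})^2\beta p\ge\beta p/24$.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}, part (c).}
Put $w=W^*_{-i,i}$. By (\ref{kkt}), $q_i(y)\ge y'H_iy+2w'y\ge-w'H_i^{-1}w$. At $\T_0$, the first inequality is an equality for $y=\theta_i$. By (\ref{rowdec}), a row update from $\T_0$ lowers $g$ by at most
\[
h(\gamma_i)+\theta_i'H_i\theta_i+2w'\theta_i+w'H_i^{-1}w=(W^*\T_0W^*)_{ii}-1-\log\gamma_i .
\]
Here $(W^*\T_0W^*)_{ii}=1+(\zeta_0-1)/(\beta p)$, and $\gamma_i\ge1$ because $\T_0\succeq\T^*$. The decrease is thus at most $(\zeta_0-1)/(\beta p)$, and $(\zeta_0-1)/G_0\to1$ as $G_0\to\infty$. \qed

\end{document}
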